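# A SHORT PROOF OF PFANZAGL'S ASYMPTOTIC CRAMÉR-RAO BOUND

Claude

*Autonomous unpublished manuscript*

Pfanzagl (2001) bounded from below the truncated asymptotic variance of an estimator sequence which is asymptotically unbiased at $P_0$ and along a sequence of alternatives. The standardized functional at the alternatives has to stay at a bounded, positive distance from its value at $P_0$, and the standardized error has to remain bounded with positive limiting probability. This note proves his theorem under the original assumptions, in the $\chi^2$-version and the Hellinger version at once, by integrating two pointwise inequalities. No tail estimates or subsequences are needed. A small change in the proof improves the $\chi^2$-bound; for estimator sequences attaining the rate, the improved bound is that of Hammersley, Chapman and Robbins.

*AMS subject classifications:* 62G05, 62G20.
*Keywords and phrases:* Cramér-Rao bound, Chapman-Robbins bound, asymptotic unbiasedness, truncated moments.

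## 1 Introduction

For an unbiased estimator, the variance bound of Hammersley (1950) and Chapman and Robbins (1951) follows from one application of Schwarz's inequality. The asymptotic counterpart in Pfanzagl (2001, Theorem 2.2) takes much more work. There, bias and variance are defined through truncated errors, and the truncation interval is centred at the true value of the functional. Hence the interval moves when one passes from $P_0$ to an alternative. Since no limit distribution is assumed, and mass may escape to infinity, the effect of this movement has to be controlled.

Pfanzagl controls it separately for the first and the second moment. He estimates the contribution of strips around the ends of the interval, along a subsequence which depends on the truncation level, and then solves a nonlinear inequality for the variance.

The purpose of this note is to show that these estimates can be dropped. If Schwarz's inequality is replaced by $2xy\le x^2+y^2$, the two moments enter only through one quadratic function of the error. This function is nonnegative outside a bounded interval. Enlarging the truncation interval can therefore only increase its integral, and this is the direction we need. The outcome is an inequality for fixed sample size in which one can pass to the limit term by term.

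The ingredients have precedents. Completing the square is the variational representation of the $\chi^2$-distance, a known route to the Hammersley-Chapman-Robbins bound (see Polyanskiy and Wu, 2025, Section 29.1, and Birrell et al., 2022). The two weights used below are those of Pfanzagl's Lemma 5.3, and he enlarges the truncation interval for the second moment in his relation (2.21). What is added here is the treatment of both moments by a single enlargement, with no remainder.

Among related results, Liu and Brown (1993) prove that informative, locally asymptotically unbiased estimators do not exist in singular problems. Derumigny and Schmidt-Hieber (2023) give nonasymptotic inequalities between means and variances; these do not deal with the moving truncation. I know of no earlier proof of Pfanzagl's theorem other than his own.

Section 2 contains the theorem, its proof and the improved bound. Section 3 illustrates the latter for LAN-families. None of the results just cited is used in the proofs.

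## 2 The general result

Let $P_0$ and $P_n$, $n\in\mathbf N$, belong to a family $\mathfrak P$ of mutually absolutely continuous probability measures. Let $\kappa^{(n)}$ be an estimator of $\kappa:\mathfrak P\to\mathbf R$, based on $n$ independent observations, and let $c_n>0$. Put

$$K_n:=c_n(\kappa^{(n)}-\kappa(P_0)),\qquad \hat K_n:=c_n(\kappa^{(n)}-\kappa(P_n)),$$

$$r_n:=K_n-\hat K_n=c_n(\kappa(P_n)-\kappa(P_0)).$$

With $q_n:=dP_n^n/dP_0^n$, the $\chi^2$-distance and the Hellinger distance between $P_0^n$ and $P_n^n$ are given by

$$X_n^2:=\int(q_n-1)^2\,dP_0^n,\qquad H_n^2:=\frac12\int(\sqrt{q_n}-1)^2\,dP_0^n .$$

We write $L_u[y]:=y1_{[-u,u]}(y)$ and

$$\pi_0:=\lim_{u\to\infty}\liminf_{n\to\infty}P_0^n\{|K_n|\le u\},$$

$$\sigma^2:=\lim_{u\to\infty}\liminf_{n\to\infty}\int L_u[K_n]^2\,dP_0^n,\qquad \tau^2:=\lim_{u\to\infty}\limsup_{n\to\infty}\int L_u[\hat K_n]^2\,dP_n^n .$$

The limits in $u$ exist in $[0,\infty]$ by monotonicity. The estimator sequence is said to attain the rate $c_n$ if $\pi_0=1$.

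**Definition 2.1** *Asymptotic unbiasedness at $P_0$ and along $P_n$, $n\in\mathbf N$, means that*

$$\lim_{u\to\infty}\limsup_{n\to\infty}\Big|\int L_u[K_n]\,dP_0^n\Big|=\lim_{u\to\infty}\limsup_{n\to\infty}\Big|\int L_u[\hat K_n]\,dP_n^n\Big|=0. \tag{2.1}$$

**Theorem 2.2** (Pfanzagl, 2001) *Suppose that (2.1) holds, that $\pi_0>0$, and that $r_n$, $n\in\mathbf N$, is bounded, with $r:=\liminf_{n\to\infty}|r_n|>0$. If $a:=\limsup_{n\to\infty}X_n$ is finite, then*

$$\sigma^2\ge\frac{\pi_0^2r^2}{a^2}\Big(1-\frac{a^2}{\pi_0}\Big). \tag{2.2′}$$

*With $b:=\limsup_{n\to\infty}2H_n$,*

$$\sigma^2+\tau^2\ge\frac{\pi_0^2r^2}{b^2}\Big(1-\frac{b^2}{\pi_0}\Big). \tag{2.2″}$$

*Both bounds also hold if $r$ and $\sigma^2$ are defined with* lim sup *in place of* lim inf.

A bound with $a=0$ or $b=0$ is to be read as $+\infty$.

For $\pi_0=1$, the right side of (2.2′) is smaller by $r^2$ than the value $r^2/a^2$ known from unbiased estimation. This loss can be avoided.

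**Proposition 2.3** *Under the assumptions made for (2.2′), in either version,*

$$\sigma^2\ge\frac{\pi_0^2r^2}{a^2}-\pi_0(1-\pi_0)r^2. \tag{2.3}$$

**Proof of Theorem 2.2** (i). Let $(\theta,d):=(0,a)$ for (2.2′) and $(\theta,d):=(1,b)$ for (2.2″). We may assume that $d^2<\pi_0$, since the bound is not positive otherwise. Put

$$D_n:=\int\frac{(q_n-1)^2}{1+\theta q_n}\,dP_0^n .$$

If $\theta=0$, then $D_n=X_n^2$. If $\theta=1$, then $D_n\le4H_n^2$, because $(\sqrt{q_n}+1)^2\le2(1+q_n)$. In both cases, $\limsup_n D_n\le d^2$.

(ii). Fix $\lambda\ge1$ and $u\ge2\lambda\sup_n|r_n|$, and let $f:=L_u[\hat K_n]$. From $2xy\le wx^2+y^2/w$, with $x=f$, $y=\lambda r_n(q_n-1)$ and $w=1+\theta q_n$, we obtain

$$(2\lambda r_nf-\theta f^2)\,q_n-\lambda^2r_n^2\,\frac{(q_n-1)^2}{1+\theta q_n}\;\le\; f^2+2\lambda r_nf. \tag{2.4}$$

The set $\{|\hat K_n|\le u\}$ is contained in $\{|K_n|\le2u\}$. Outside the smaller set we have $|\hat K_n|>2\lambda|r_n|$, so that $\hat K_n(\hat K_n+2\lambda r_n)\ge0$. Therefore

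$$\begin{aligned}
f^2+2\lambda r_nf&=\hat K_n(\hat K_n+2\lambda r_n)\,1_{\{|\hat K_n|\le u\}}\\
&\le\hat K_n(\hat K_n+2\lambda r_n)\,1_{\{|K_n|\le 2u\}}\\
&=\big(K_n^2+2(\lambda-1)r_nK_n-(2\lambda-1)r_n^2\big)\,1_{\{|K_n|\le2u\}}.
\end{aligned}\tag{2.5}$$

Combining (2.4) and (2.5) and integrating with respect to $P_0^n$ gives, for all $n$ with $D_n<\infty$,

$$\int L_{2u}[K_n]^2dP_0^n+\theta\int L_u[\hat K_n]^2dP_n^n\;\ge\; r_n^2\Big((2\lambda-1)P_0^n\{|K_n|\le2u\}-\lambda^2D_n\Big)+R_{n,u}, \tag{2.6}$$

where

$$R_{n,u}:=2\lambda r_n\int L_u[\hat K_n]\,dP_n^n-2(\lambda-1)r_n\int L_{2u}[K_n]\,dP_0^n .$$

(iii). Choose $\lambda:=\pi_0/d^2$ if $d>0$, and any $\lambda\ge1$ if $d=0$. By (2.1), $\lim_u\limsup_n|R_{n,u}|=0$. For the factor of $r_n^2$ in (2.6), the iterated limit $\lim_u\liminf_n$ is at least

$$\gamma:=(2\lambda-1)\pi_0-\lambda^2d^2>0 .$$

Move the $\theta$-term of (2.6) to the right side, take $\liminf_n$, and let $u\to\infty$. This yields

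$$\sigma^2+\theta\tau^2\ge\gamma r^2,$$

with $\theta\tau^2:=0$ for $\theta=0$. Taking $\limsup_n$ instead yields the same inequality for the lim sup versions of $\sigma^2$ and $r$. If $d>0$, then $\gamma=\pi_0^2/d^2-\pi_0$, which is the assertion. If $d=0$, let $\lambda\to\infty$. ∎

**Proof of Proposition 2.3** Repeat the preceding proof for $\theta=0$, with $q_n$ replaced by $sq_n$, where $s:=1/(1+a^2)$. The first term of $R_{n,u}$ is multiplied by $s$, which does not affect its limit. The quantity $D_n$ becomes

$$\int(sq_n-1)^2\,dP_0^n=s^2X_n^2+(1-s)^2 ,$$

with upper limit $d^2:=a^2/(1+a^2)$. Hence $\sigma^2\ge r^2(\pi_0^2/d^2-\pi_0)$ for this value of $d$, and this is (2.3). ∎

## 3 Applications to LAN-families

We first recover the usual variance bound for differentiable paths (compare Pfanzagl, 2001, Theorem 3.1). Throughout this section, $c_n=n^{1/2}$.

**Corollary 3.1** *Let $\kappa^*\in\mathcal L_2(P_0)$ with $v:=\int(\kappa^*)^2dP_0>0$. Suppose that for every $t>0$ there is a path $P_{n,t}\in\mathfrak P$, $n\in\mathbf N$, such that*

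$$n^{1/2}\Big(\frac{dP_{n,t}}{dP_0}-1\Big)\to t\kappa^*\ \text{ in }\mathcal L_2(P_0),\qquad n^{1/2}(\kappa(P_{n,t})-\kappa(P_0))\to tv .$$

*If $\pi_0=1$ and (2.1) holds for each of these paths, then $\sigma^2\ge v$.*

**Proof** For $P_n=P_{n,t}$ we have $r=tv$ and

$$1+X_n^2=\Big(1+\int\Big(\frac{dP_{n,t}}{dP_0}-1\Big)^2dP_0\Big)^n\to\exp[t^2v].$$

By (2.3), $\sigma^2\ge t^2v^2/(\exp[t^2v]-1)$. Now let $t\to0$. ∎

The following example shows that, for $\pi_0=1$, the bound (2.3) is attained for any prescribed $a,r\in(0,\infty)$.

**Example 3.1** Let $\mathfrak P=\{N_{(\vartheta,1)}:\vartheta\in\mathbf R\}$, and choose $t>0$ with $\exp[t^2]-1=a^2$. Take

$$P_0=N_{(0,1)},\qquad P_n=N_{(n^{-1/2}t,\,1)},\qquad \kappa(N_{(\vartheta,1)})=r\vartheta/t.$$

Then $r_n=r$, $q_n=\exp[tn^{1/2}\bar x_n-t^2/2]$ and $X_n=a$, where $\bar x_n$ is the sample mean. Define $\kappa^{(n)}$ by $K_n:=r(q_n-1)/a^2$.

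The distributions of $K_n$ under $P_0^n$ and under $P_n^n$ do not depend on $n$, and their expectations are $0$ and $r$, respectively. Hence $\pi_0=1$ and (2.1) holds. Finally, $\sigma^2=\int K_n^2\,dP_0^n=r^2/a^2$.
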